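\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\bias}{\mathcal{B}}
\newcommand{\score}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Slack-Consistency of Fair Post-Processing\\ Follows from a Single Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair classifiers are commonly allowed some \emph{slack}, a bounded disparity
between groups. Nachum and Jiang showed that post-processing a group-aware
Bayes-optimal score is \emph{slack-consistent}: under demographic parity or
equal opportunity, each individual's prediction is a monotone function of the
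slack. We give a short, self-contained proof of their theorem, including its
tie-breaking rule. If monotonicity failed, we could move the solutions at two
slacks a small step toward each other and keep both feasible. Optimality says
that each solution gets worse, while convexity says that their total does not.
\end{abstract}

\section{INTRODUCTION}

Group fairness in machine learning is often enforced by \emph{post-processing}:
a score function is fixed, and each group receives its own decision
threshold~\cite{hardt}. The thresholds minimize error subject to a bound on the
disparity between groups. Nachum and Jiang~\cite{nj} observed that as this bound
is relaxed, an individual's prediction can fall and then rise again. Their main
theorem~\cite[Theorem~3]{nj} rules this out when the score is Bayes-optimal
within each group and the thresholds may be randomized.

Related descriptions of optimal fair classifiers come from greedily flipping
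predictions~\cite{lipton} and from the Neyman--Pearson lemma~\cite{zeng}.
Valdrighi, Valera and Raimundo~\cite{valdrighi} prove that thresholds are
monotone in the weight of a fairness penalty, assuming that scores have positive
densities. The theorem of Nachum and Jiang concerns finite datasets, where many
classifiers can be optimal and a specified rule chooses among them. Theirs is
the only earlier proof of that statement that we know.

In this paper we replace the subgradient analysis and the three claims of their
proof by one exchange between two solutions, with no case distinction. We keep
their idea of using group rates as coordinates. Exchanging a vector between two
optima is a standard technique in comparative statics~\cite{topkis,quah}, and
the convexity inequality we use is of the kind called cone superadditivity in
discrete optimization~\cite{msw,kmw}. Our contribution is the choice of vector:
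the coordinatewise sign of the difference between the two solutions handles both
groups, the constraint and all the ties at once. The proof invokes no result
from any of these papers.

\section{BACKGROUND}

A dataset $\D$ consists of finitely many triples $(x,a,y)$, with features $x$,
group $a\in\{1,2\}$ and label $y\in\{0,1\}$. Probabilities and expectations
refer to a uniformly random member of $\D$. A classifier $f$ \emph{accepts}
(labels positively) the individual $(x,a)$ with probability $f(x,a)$. Its loss
is the misclassification error
\begin{equation}\label{eq:loss}
  \loss=\E[f\cdot(1-y)+(1-f)\cdot y]=\E[y]+\E[f\cdot(1-2y)].
\end{equation}
The \emph{rate} of group $k$ is
\begin{equation}\label{eq:rate}
  b_k=\begin{cases}
    \E[f\mid a=k] & \text{for demographic parity,}\\
    \E[f\mid a=k,\ y=1] & \text{for equal opportunity.}
  \end{cases}
\end{equation}
We write $\pi_k$ for the probability of the conditioning event, which must be
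positive for the rate to be defined. The \emph{bias} of $f$ is $\bias=b_1-b_2$.

Post-processing starts from a score function $\score(x,a)$. A \emph{normalized
threshold} $\tau_k\in[0,1]$ accepts the top-scoring fraction $1-\tau_k$ of group
$k$, randomizing between two adjacent score cutoffs to attain this fraction
exactly. Lowering $\tau_k$ shifts probability toward lower cutoffs. Hence the
prediction for any member of group $k$, whether in $\D$ or not, is a
nonincreasing function of $\tau_k$.

Algorithm~\ref{alg:pp} restates Algorithm~1 of~\cite{nj}. Its output exists
because $\loss$ and $\bias$ are continuous in the thresholds, and the feasible
set is compact and contains $(1,1)$.

\begin{algorithm}[h]
\caption{Post-processing at slack $\beta>0$.}\label{alg:pp}
\smallskip
Among all $(\tau_1,\tau_2)\in[0,1]^2$ with $|\bias|\le\beta$, return the pair
for which $(\loss,\,|\bias|,\,\tau_1,\,\tau_2)$ is lexicographically smallest.
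\smallskip
\end{algorithm}

\section{SLACK-CONSISTENCY}

\begin{definition}[Slack-consistency~\cite{nj}]
Let $f_\beta$ be the classifier that a procedure returns on $\D$ at slack
$\beta$. The procedure is slack-consistent if $f_{\beta_2}(x,a)$ lies between
$f_{\beta_1}(x,a)$ and $f_{\beta_3}(x,a)$ for every individual $(x,a)$ and all
$0<\beta_1<\beta_2<\beta_3$.
\end{definition}

Throughout, ``between'' allows equality. Section~\ref{sec:gabos} establishes
this property for Algorithm~\ref{alg:pp} with Bayes-optimal scores, and
Section~\ref{sec:discussion} compares the argument with the original one.

\section{POST-PROCESSING WITH GABOS FUNCTIONS}\label{sec:gabos}

\begin{definition}[GABOS function~\cite{nj}]
A group-aware Bayes-optimal score (GABOS) function for $\D$ is one that
satisfies $\score(x,a)=\E[y\mid x,a]$ at every $(x,a)$ occurring in $\D$.
\end{definition}

\begin{theorem}[Nachum and Jiang]\label{thm:main}
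For both demographic parity and equal opportunity, Algorithm~\ref{alg:pp}
applied to a GABOS function is slack-consistent.
\end{theorem}

\begin{proof}
Write $\loss=\loss_1+\loss_2$, where $\loss_k$ is the error contributed by group
$k$. We first check that $\loss_k$ is a convex function of the rate $b_k$.

Lower $\tau_k$ so that an additional probability mass $t>0$ is accepted, and let
$r$ be the mean score of that mass. Since $\score$ is GABOS, the part with label
$1$ has mass $rt$. By \eqref{eq:loss} and~\eqref{eq:rate}, the loss changes by
$(1-2r)t$, and $b_k$ grows by $t/\pi_k$ for demographic parity or by $rt/\pi_k$
for equal opportunity. In the latter setting we discard the thresholds that
accept any mass of score zero. The algorithm never returns them, since rejecting
that mass lowers the loss and preserves the bias. Now $b_k$ is a continuous,
strictly decreasing function of $\tau_k$ with range $[0,1]$, and the chords of
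$\loss_k$ as a function of $b_k$ have slope
\[
  \pi_k(1-2r)\qquad\text{or}\qquad \pi_k(1/r-2),
\]
respectively. Scores are accepted in decreasing order, so consecutive chords
have nondecreasing slopes. Thus $\loss_k$ is convex in $b_k$.

In these coordinates, the algorithm returns the unique lexicographic minimizer
of
\[
  K(b)=\bigl(\loss_1(b_1)+\loss_2(b_2),\ |b_1-b_2|,\ -b_1,\ -b_2\bigr)
\]
over all $b\in[0,1]^2$ with $|b_1-b_2|\le\beta$.

\medskip\noindent
\textbf{Claim:} Let $u$ and $v$ be the outputs at slacks $p$ and $q$, where
$0<p<q$, and name the two groups $i,j$ so that $u_i\ge u_j$. Then
$v_i\ge u_i\ge u_j\ge v_j$.

\smallskip\noindent
\textit{Proof:} Let $s=\sign(v-u)\in\{-1,0,1\}^2$, taken coordinatewise. If the
claim fails, then $s_i=-1$ or $s_j=1$, and so $s\ne0$ and $s_i\le s_j$. Put
\[
  u'=u+\eps s,\qquad v'=v-\eps s.
\]
Let $\ell(b)$ be any of $b_1$, $b_2$ and $b_1-b_2$. Then $\ell(s)$ is zero or has
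the sign of $\ell(v-u)$; for $b_1-b_2$ this holds because $\sign$ is
nondecreasing. Hence, for small $\eps>0$,
\begin{equation}\label{eq:between}
  \ell(u')\text{ and }\ell(v')\text{ lie between }\ell(u)\text{ and }\ell(v),
  \text{ and have the same sum.}
\end{equation}

By \eqref{eq:between}, both new points lie in $[0,1]^2$, and $v'$ is feasible at
slack $q$. Since $0\le u_i-u_j\le p$ and $s_i\le s_j$, we have
$-2\eps\le u_i'-u_j'\le p$, so $u'$ is feasible at slack $p$ once $\eps\le p/2$.
The minimizers are unique, so $K(u')>K(u)$ and $K(v')>K(v)$ lexicographically.
Adding,
\begin{equation}\label{eq:worse}
  K(u')+K(v')>K(u)+K(v)\quad\text{lexicographically.}
\end{equation}
On the other hand, \eqref{eq:between} gives
$\phi(\ell(u'))+\phi(\ell(v'))\le\phi(\ell(u))+\phi(\ell(v))$ for every convex
$\phi$, because $\phi$ lies below its chord. Each entry of $K$ is a sum of such
functions $\phi\circ\ell$. Therefore $K(u')+K(v')\le K(u)+K(v)$ in every entry,
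which contradicts~\eqref{eq:worse} and proves the claim.

\medskip
Given $\beta_1<\beta_2<\beta_3$, apply the claim to $\beta_1,\beta_2$ and then,
with the same $i$ and $j$, to $\beta_2,\beta_3$. Along these three slacks $b_i$
is nondecreasing and $b_j$ is nonincreasing. So both thresholds are monotone,
and with them every prediction.
\end{proof}

The guarantee for the learning method of Nachum and Jiang~\cite[Theorem~4]{nj}
follows as it does in their paper.

\begin{theorem}[Nachum and Jiang]
For each group, fix a finite partition of the feature space, independent of the
slack, in which every cell contains an example from that group. Score each
individual by the fraction of positive labels among the examples in the same
group and cell. Algorithm~\ref{alg:pp} applied to this score is
slack-consistent.
\end{theorem}

\begin{proof}
Replace each individual's features by the name of their cell. This changes no
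loss, bias or prediction, and the score is GABOS for the resulting dataset.
Apply Theorem~\ref{thm:main}.
\end{proof}

\section{DISCUSSION}\label{sec:discussion}

The original proof obtains convexity in an appendix, from a cited theorem on ROC
curves. It then takes the constraint to be tight at both slacks and derives four
inequalities for one-sided derivatives at an optimum. From these it proves three
claims in turn: the bias keeps its sign, the higher rate does not fall, and the
lower rate does not rise. Here convexity is read off from the slope of a chord,
and all three conclusions come from one exchange. The argument needs no
derivatives or multipliers. It also needs no separate treatment of inactive
constraints, of rates equal to $0$ or $1$, or of ties.

Ties are a real part of the theorem. Consider demographic parity for two groups
of equal size, with all labels equal to $1$ in the first and $0$ in the second.
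The loss is $(1-b_1+b_2)/2$, so at slack $\beta<1$ every pair of rates with
$b_1-b_2=\beta$ is optimal. The pairs $(0.1,0)$, $(1,0.8)$ and $(0.3,0)$ are
optimal at slacks $0.1$, $0.2$ and $0.3$, yet neither coordinate is monotone. A
characterization of the optimal classifiers therefore yields
Theorem~\ref{thm:main} only after a further argument about which one is
selected. The exchange avoids this step because the tie-breaking criteria obey
the same convexity inequality as the loss.

Finally, Bayes-optimality was used only to equate the mean score of newly
accepted mass with its fraction of positive labels. The same proof therefore
covers every score that is calibrated within groups, that is, every score with
$\E[y\mid\score,a]=\score$.

\begin{thebibliography}{9}

\bibitem{hardt}
M.~Hardt, E.~Price and N.~Srebro.
Equality of opportunity in supervised learning.
In \emph{Advances in Neural Information Processing Systems}, 2016.

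\bibitem{kmw}
Y.~Kobayashi, K.~Murota and R.~Weismantel.
Cone superadditivity of discrete convex functions.
\emph{Mathematical Programming}, 135:25--44, 2012.

\bibitem{lipton}
Z.~C. Lipton, A.~Chouldechova and J.~McAuley.
Does mitigating ML's impact disparity require treatment disparity?
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem{msw}
K.~Murota, H.~Saito and R.~Weismantel.
Optimality criterion for a class of nonlinear integer programs.
\emph{Operations Research Letters}, 32:468--472, 2004.

\bibitem{nj}
O.~Nachum and H.~Jiang.
Group-based fair learning leads to counter-intuitive predictions.
arXiv:1910.02097, 2019.

\bibitem{quah}
J.~K.-H. Quah.
The comparative statics of constrained optimization problems.
\emph{Econometrica}, 75(2):401--431, 2007.

\bibitem{topkis}
D.~M. Topkis.
Minimizing a submodular function on a lattice.
\emph{Operations Research}, 26(2):305--321, 1978.

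\bibitem{valdrighi}
G.~Valdrighi, I.~Valera and M.~M. Raimundo.
The delayed societal cost of unfairness.
arXiv:2611.26030, 2026.

\bibitem{zeng}
X.~Zeng, K.~Jiang, G.~Cheng and E.~Dobriban.
Bayes-optimal fair classification with linear disparity constraints via pre-,
in-, and post-processing.
arXiv:2402.02817, 2024.

\end{thebibliography}
\end{document}
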